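\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Closed-form H-infinity Optimal Control \\ from a Single Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bergeling, Pates and Rantzer showed that a static gain, given explicitly by the
frequency response of a linear system at one frequency, is H-infinity optimal
provided that it is real, that it stabilizes the system and that the resulting
closed-loop gain peaks at that frequency. We give a simpler proof of their
theorem. When the adjoint of the proposed closed loop is multiplied by any other
closed loop at the chosen frequency, the other controller cancels. Optimality
and the optimal value are both read off from this product, with no relaxation,
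least-squares problem or pseudoinverse. Under the corresponding hypotheses, the
same calculation covers constant output weights of any rank.
\end{abstract}

\section{Introduction}

Optimal $H_\infty$ controllers are normally computed numerically, for instance
by iterating over Riccati equations \cite{doyle}. For large-scale systems this
is costly, and the outcome seldom reflects the sparsity of the plant. It is
therefore useful to know when an optimal controller can simply be written down,
and why.

Lidstr\"om and Rantzer \cite{lidstrom} gave such a controller for systems with a
symmetric and Hurwitz state matrix. Their proof combines the
Kalman--Yakubovich--Popov lemma with Schur complements and a completion of
squares. A different route was taken for PI control in \cite{pi}, where a
least-squares problem at zero frequency supplies a lower bound on the
performance. Bergeling, Pates and Rantzer \cite{source} used least squares to
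prove a general theorem, in which symmetry is replaced by conditions on
stability and on the frequency at which the closed-loop gain peaks; see also
\cite{journal}. The method has since been applied to relaxation systems
\cite{relax} and to passive networks \cite{pates}. The least-squares proofs have
two stages. A relaxed problem is solved to bound the performance of all
controllers, and the proposed controller is then shown to attain the bound.

We prove the main theorem of \cite{source}, in its full generality, without the
relaxed problem. The idea is already visible for the system
$$\dot x=-ax+bu+w,\qquad a>0.$$
With a stabilizing feedback $u=\ell x$, a constant unit disturbance gives the
steady state $(x,u)=(1,\ell)/(a-b\ell)$. For the proposed gain $\ell=-b/a$, this
is $(a,-b)/(a^2+b^2)$. The inner product of the two vectors is
$$\frac{a-b\ell}{(a^2+b^2)(a-b\ell)}=\frac{1}{a^2+b^2},$$
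whatever the value of $\ell$. The proposed response thus has the same inner
product with every competitor as with itself, and by the Cauchy--Schwarz
inequality no competitor is shorter. We show that the same cancellation takes
place for multivariable systems, dynamic competitors and nonzero frequencies.

\subsection{Outline}
Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:weights}
repeats the calculation for a weighted objective. The hypotheses are discussed
in Section~\ref{sec:scope}, and Section~\ref{sec:comparison} relates the proof
to earlier arguments.

\subsection{Notation and preliminaries}
We write $X^*$ for the conjugate transpose of a matrix $X$, $X^{-*}$ for
$(X^*)^{-1}$ and $\|X\|$ for the spectral norm. The proof uses only the
following properties of this norm:
\begin{equation}\label{norm}
\|X^*X\|=\|X\|^2,\qquad \|X^*Y\|\le\|X\|\,\|Y\|.
\end{equation}
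The proper real rational matrices without poles on the imaginary axis form the
space $RL_\infty$, and those without poles in the closed right half-plane form
$RH_\infty$. On both, $\|F\|_\infty=\sup_{\omega\in\mathbb R}\|F(j\omega)\|$.

\section{A direct proof of closed-form $H_\infty$ optimality}\label{sec:main}

Let $M$ and $N$ be rational matrices of sizes $k\times k$ and $k\times m$, and
consider the system
$$M(s)\hat y=N(s)\hat u+\hat w$$
with output $y$, control input $u$ and disturbance $w$. Under the feedback
$\hat u=L\hat y$, the transfer matrix from $w$ to $(y,u)$ is
$$T_L\coloneqq\begin{bmatrix}I\\L\end{bmatrix}(M-NL)^{-1}.$$
As in \cite{source}, a controller $L\in RL_\infty$ is called \emph{stabilizing}
if $(M-NL)^{-1}\in RH_\infty$. The problem is to
\begin{equation}\label{problem}
\text{minimize }\ \|T_L\|_\infty\ \text{ over all stabilizing }L\in RL_\infty.
\end{equation}

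\begin{theo}[Bergeling, Pates and Rantzer {\cite[Theorem 1]{source}}]
\label{thm:main}
Let $\omega_0\in\mathbb R$ be such that $M_0\coloneqq M(j\omega_0)$ and
$N_0\coloneqq N(j\omega_0)$ are finite, $M_0$ is invertible and
$$K\coloneqq-N_0^*M_0(M_0^*M_0)^{-1}=-N_0^*M_0^{-*}$$
is real. Suppose that $(M-NK)^{-1}\in RH_\infty$ and that
$$\omega_0\in\arg\max_{\omega\in\mathbb R}\|T_K(j\omega)\|.$$
Then $K$ solves \eqref{problem}, and the optimal value is
$$\left\|(M_0M_0^*+N_0N_0^*)^{-1}\right\|^{\frac12}.$$
\end{theo}

\begin{remark}\label{rem:square}
In \cite{source}, $M(j\omega)$ is assumed to have full column rank. Both the
problem and the hypotheses involve the inverse of $M-NK$, which has the same
size as $M$. Hence $M$ is square, and full column rank means invertibility. The
rank is needed here only at $\omega_0$, and the further standing assumption of
\cite{source}, that $MM^*+NN^*$ is invertible on the imaginary axis, is not
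used.
\end{remark}

We complete the scalar illustration before turning to the proof.

\begin{example}
The system in the introduction has $M(s)=s+a$ and $N(s)=b$, with $a>0$. The
choice $\omega_0=0$ gives $K=-b/a$ and $(M-NK)^{-1}=1/(s+a+b^2/a)$, which is
stable and has its largest modulus at zero frequency. So $K$ is optimal, and the
optimal value is $(a^2+b^2)^{-1/2}$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L$ be stabilizing, and evaluate all transfer matrices at $j\omega_0$. There
$M-NL$ is invertible, as both it and its inverse are finite. The definition of
$K$ says that $MK^*=-N$, so $I+K^*L=M^{-1}(M-NL)$. Therefore
\begin{equation}\label{cancel}
\begin{aligned}
T_K^*T_L&=(M-NK)^{-*}(I+K^*L)(M-NL)^{-1}\\
&=(M-NK)^{-*}M^{-1}=(MM^*+NN^*)^{-1}.
\end{aligned}
\end{equation}
This holds in particular for $L=K$, and \eqref{norm} gives
$$\|T_K\|^2=\left\|(MM^*+NN^*)^{-1}\right\|=\|T_K^*T_L\|\le\|T_K\|\,\|T_L\|.$$
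Thus $\|T_K\|_\infty=\|T_K(j\omega_0)\|\le\|T_L(j\omega_0)\|\le\|T_L\|_\infty$,
and the first equality in the last display gives the optimal value.
\end{proof}

\section{Weighted performance objectives}\label{sec:weights}

Let $Q$ be a constant real matrix with $k$ columns, and replace $T_L$ by
$$S_L\coloneqq\begin{bmatrix}Q\\L\end{bmatrix}(M-NL)^{-1}.$$
This problem is considered in \cite[Section 4.1]{source} for $Q$ of full row
rank. The cancellation never inverts the weight, so no rank condition is
required.

\begin{prop}\label{prop:weights}
Let $\omega_0\in\mathbb R$ be such that $M_0=M(j\omega_0)$ and $N_0=N(j\omega_0)$
are finite, $M_0$ is invertible and $K\coloneqq-N_0^*M_0^{-*}Q^TQ$ is real.
Suppose that $K$ is stabilizing and that $\|S_K(j\omega)\|$ is maximal at
$\omega_0$. Then $K$ minimizes $\|S_L\|_\infty$ over all stabilizing $L$, and
the minimum is
\begin{equation}\label{weighted}
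\left\|(M_0-N_0K)^{-*}Q^TQM_0^{-1}\right\|^{\frac12}.
\end{equation}
\end{prop}

\begin{proof}
For a stabilizing $L$ we have $Q^TQ+K^*L=Q^TQM^{-1}(M-NL)$ at $j\omega_0$.
Hence, at that point,
$$S_K^*S_L=(M-NK)^{-*}Q^TQM^{-1}.$$
The right-hand side does not depend on $L$. Its norm therefore equals
$\|S_K\|^2$ and is at most $\|S_K\|\,\|S_L\|$, by \eqref{norm}. It follows that
$\|S_K\|_\infty=\|S_K(j\omega_0)\|\le\|S_L\|_\infty$.
\end{proof}

The optimal value is stated in \cite[Section 4.1]{source} as
\begin{equation}\label{old}
\left\|(M_0Q^\dagger Q^{\dagger*}M_0^*+N_0N_0^*)^{-1}\right\|^{\frac12},
\qquad Q^\dagger=Q^T(QQ^T)^{-1}.
\end{equation}
If $Q$ is square and invertible, this agrees with \eqref{weighted}, since the
matrix in \eqref{weighted} then has the inverse
$M_0(Q^TQ)^{-1}M_0^*+N_0N_0^*$. For rectangular $Q$, the expression \eqref{old}
can fail and should be replaced by \eqref{weighted}.

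\begin{example}
Let $M(s)=(s+1)I$ and $N(s)=I$ be $2\times2$, let
$Q=\begin{bmatrix}1&0\end{bmatrix}$ and take $\omega_0=0$. Then
$K=-\operatorname{diag}(1,0)$ is stabilizing and
$\|S_K(j\omega)\|=\sqrt2/|j\omega+2|$, which peaks at zero. The optimal value is
$1/\sqrt2$, as given by \eqref{weighted}, whereas \eqref{old} equals $1$.
\end{example}

\section{Scope of the results}\label{sec:scope}

This section checks that Theorem~\ref{thm:main} loses nothing against the
statement in \cite{source}.

\subsection{Systems and controllers covered}
The competitors in \eqref{problem} may be dynamic and of any order. If stability
is also required of $L(M-NL)^{-1}$, the set of competitors can only shrink, and
it still contains the constant gain $K$. The conclusion is then unchanged. The
matrices $M$ and $N$ may be improper, and may have poles on the imaginary axis
away from $j\omega_0$.

One might try to allow a tall $M$ by reading $(M-NL)^{-1}$ as a pseudoinverse,
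but the statement then becomes false. For
$M=\begin{bmatrix}1&0\end{bmatrix}^T$ and $N=\begin{bmatrix}0&2\end{bmatrix}^T$,
the first formula for $K$ gives $K=0$, and the hypotheses hold under this
reading. A constant gain $\ell$ has the squared cost $(1+\ell^2)/(1+4\ell^2)$,
so every $\ell\ne0$ does better than $K$.

\subsection{The peak condition}
The optimal value is asserted in \cite{source} when $K$ is a ``feasible
solution''. This has to mean that $K$ meets both criteria of the theorem, as
stability alone is not enough. For $M(s)=s+1$, $N(s)=0$ and $\omega_0=1$, the
gain $K=0$ is stabilizing and the optimal value is $1$, while the formula gives
$1/\sqrt2$.

\section{Comparison to earlier proofs}\label{sec:comparison}

\subsection{Comparison to the least-squares argument}
The shortest earlier form of the argument known to us is Lemma~1 of
\cite{relax}; Lemma~2 of \cite{pi} and the proof in \cite{source} follow the same
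plan. Put $R=\begin{bmatrix}M_0&-N_0\end{bmatrix}$. Reduced to its essentials
and applied to Theorem~\ref{thm:main}, that plan has four steps.
\begin{enumerate}
\item Describe the closed-loop response $z=(y,u)$ by the constraints $Rz=w$ and
$u=Ly$, and drop the second one.
\item Invoke the minimum-norm theorem, by which the shortest solution of $Rz=w$
is $R^\dagger w=R^*(RR^*)^{-1}w$.
\item Substitute $K$ into the closed loop to verify that
$T_K(j\omega_0)=R^\dagger$.
\item Maximize over unit vectors $w$, and evaluate $\|R^\dagger\|$.
\end{enumerate}
The second step is a separate result, usually proved by an orthogonal
decomposition. In Section~\ref{sec:main}, all four steps are replaced by the
product \eqref{cancel} and the norm properties \eqref{norm}. No auxiliary problem
is posed and no closed loop is computed on its own. Attainment needs no separate
verification, since it is the case $L=K$ of the identity that gives the bound.
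This comparison does not extend to \cite{journal}, whose full text was not
available to us.

\subsection{Comparison to classical orthogonality arguments}
The theorem, the controller and the idea of testing optimality at a single
frequency all belong to the works cited above. The underlying geometry is also
that of least squares: \eqref{cancel} implies the orthogonality relation
$T_K^*(T_L-T_K)=0$ at $j\omega_0$. Deducing minimality from such a relation is
classical. It is, for example, how an unbiased estimator is shown to have
minimum variance when its covariance with every other unbiased estimator equals
its own variance \cite{rao}. Products of graph representations such as
$\begin{bmatrix}I&K^*\end{bmatrix}\begin{bmatrix}I&L^T\end{bmatrix}^T=I+K^*L$
are likewise standard in the theory of the $\nu$-gap metric \cite{vinnicombe}.
What is added here is the observation that, for the proposed $K$, this product
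cancels the competitor's factor $(M-NL)^{-1}$, so that the theorem follows by
multiplication.

\section{Conclusions}
The closed-form gain of \cite{source} makes $T_K^*T_L$ independent of the
controller $L$ at the design frequency. If the gain is real and stabilizing, and
its closed loop peaks at that frequency, this one fact gives both its optimality
and the optimal value. The same reasoning gives the optimal value for constant
output weights of any rank. As in \cite{source}, stability and the peak
condition must still be verified for the system at hand.

\end{document}
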